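\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\prox}{{\bf prox}}
\newcommand{\dom}{{\bf dom}}
\newcommand{\PP}{{\bf P}}
\newcommand{\OO}{\mathcal{O}}

\begin{document}
\title{On a volumetric proximal subgradient splitting method with optimal dimension-free complexity on every symmetric convex set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We present a deterministic variant of the proximal subgradient splitting iteration for minimizing the sum of two convex functions $f$ and $g$ on $\RR^n$. Each step starts from a regularized volumetric center. If a solution has $\ell_1$ norm at most $R$, the error after $k$ steps is $\OO(LR/k)$ when $f$ is Lipschitz continuous, and $\OO(LR^2/k^3)$ when its gradient is, with $L$ measured in the Euclidean norm. The constants are absolute, and the centers cost $\OO(nk^3)$ arithmetic operations in total. These exponents were recently obtained up to logarithmic factors, and it was asked whether those factors are necessary. Our bounds show that they are not. More generally, we determine the minimax error of $k<n$ deterministic oracle calls, up to absolute constants, for every compact convex set invariant under permutations and sign changes and for every H\"older exponent. The same method attains it in all cases.

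\bigskip
\noindent{\bf Keywords:} Composite convex problems; Oracle complexity; Proximal subgradient splitting; Variable metric; Volumetric barrier.

\medskip
\noindent{\bf Mathematics Subject Classification (2020):} 65K05, 90C25, 90C60.
\end{abstract}

\section{Introduction}

This paper concerns the number of subgradients of $f$ needed to solve
\begin{equation}\label{prob}
\min\; F(x):=f(x)+g(x)\quad\mbox{s.t.}\quad x\in\RR^n,
\end{equation}
where $f$ and $g$ are proper, lower semicontinuous and convex. The function $f$ is known through a first-order oracle, and $g$ through its values and its proximal operator
$$
\prox_{\alpha g}(z):=\mathop{\rm argmin}_y\Big\{g(y)+\frac1{2\alpha}\|y-z\|^2\Big\}.
$$
Here $\|\cdot\|$ is the Euclidean norm. The dimension is arbitrarily large, and we look for error bounds that do not involve it.

Two instances guide us. The first is the constrained problem
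\begin{equation}\label{constr}
\min\; f(x)\quad\mbox{s.t.}\quad x\in C,
\end{equation}
in which $g$ is the indicator function of a closed convex set $C$. The second is
\begin{equation}\label{lasso}
\min\; f(x)+\lambda\|x\|_1\quad\mbox{s.t.}\quad x\in\RR^n,
\end{equation}
with $\lambda>0$. When $f\ge0$, the solutions of \eqref{lasso} lie in the $\ell_1$ ball of radius $f(0)/\lambda$.

Bello Cruz \cite{BC} studied the {\em Proximal Subgradient Splitting} (PSS) iteration
\begin{equation}\label{pss}
x^{k+1}=\prox_{\alpha_kg}(x^k-\alpha_ku^k),\qquad u^k\in\partial f(x^k).
\end{equation}
He proved its convergence and an error bound of order $k^{-1/2}$, observed that this order matches the classical lower bound, and proposed looking for fast and variable metric versions. The classical lower bound, however, only restricts the Euclidean norm of the solution. Its hard instance has a solution whose $\ell_1$ norm is about $\sqrt k$ times larger. So it leaves room for a faster method for \eqref{lasso}, or for \eqref{constr} on an $\ell_1$ ball.

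Whether this room can be used is a form of an open problem posed by Guzm\'an \cite{Guz}. The exponents were found in 2026. Bullins, Guzm\'an, Mart\'inez-Rubio and Molina \cite{BGMM} treated Lipschitz functions on $\ell_p$ balls, obtaining in particular the order $1/k$ on the $\ell_1$ ball, up to logarithmic factors. Loginov et al.\ \cite{Log} used a level method centered at Steiner points. They obtained the order $1/k^3$ for smooth functions, together with nonsmooth, H\"older and other versions, again up to logarithmic factors. In their conclusion they ask whether the logarithms are necessary. They also ask whether Steiner points can be approximated deterministically in polynomial time, or fast enough to give competitive running times.

Our aim is to remove the logarithms for first-order minimization with Euclidean regularity, and to do so by a deterministic method that needs no Steiner points. The answer is expressed through the norms
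\begin{equation}\label{norm}
\|y\|_{[k]}:=\min\left\{\frac{\|y'\|_1}{k}+\frac{\|y''\|}{\sqrt k}\;:\;y=y'+y''\right\},
\qquad \rho_k(C):=\sup_{y\in C}\|y\|_{[k]}.
\end{equation}
Suppose that $f$ has H\"older exponent $\nu\in[0,1]$ and constant $L$, in the sense of Assumption {\bf A1} below, and that a known bounded set $C$ contains a solution $x_*$. For arbitrary $g$, our iterates satisfy
\begin{equation}\label{main}
F(x^k)-F(x_*)\le K\,\frac{L\,\rho_k(C)^{1+\nu}}{k^{\nu}}\qquad\mbox{for all }k\ge1,
\end{equation}
where $K$ is an absolute constant (Theorem \ref{th-upper}). Each iteration makes at most one step of type \eqref{pss}, and the remaining work is linear in $n$. Conversely, let $C$ be any compact convex set invariant under permutations and sign changes. Then no deterministic method with $k<n$ oracle calls can improve \eqref{main} on problem \eqref{constr} by more than an absolute factor (Theorem \ref{th-lower}). For the $\ell_p$ ball of radius $R$, $1\le p\le2$, the minimax error is therefore of exact order
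$$
\frac{LR^{1+\nu}}{k^{\,\nu+(1+\nu)/p}}.
$$
For $p=2$ this gives the orders $k^{-1/2}$ of \cite{BC} and $k^{-2}$ of \cite{BT}. For $p=1$ it gives $k^{-1}$ and $k^{-3}$.

Several ingredients are classical. The insertion and deletion of cuts, and the pattern of their analysis, come from Vaidya's volumetric method \cite{Vai,Ans}. Lee, Sidford and Wong \cite{LSW} regularized the volumetric barrier with a quadratic function and a multiple of the identity matrix, and Gladin \cite{Gla} adapted volumetric methods to the dimension revealed by the subgradients. Our averaging step follows the accelerated level and universal methods of \cite{Lan,Nes}; a cutting rule is also accelerated by a level scheme in \cite{Log}. The lower bounds use the techniques of \cite{NY,GN,BGP}, and \eqref{norm} is a rescaled $K$-functional of the pair $(\ell_1,\ell_2)$; see \cite{Hol}. The new ingredient is a volumetric potential with a regularizer of linear growth and a diagonal metric that varies with the point. It leads to the dimension-free bound on the number of cuts in Theorem \ref{th-cuts}.

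The next subsection fixes the assumptions. Section \ref{sec-method} states the method, analyzes its centers and its iterates, and proves the lower bounds. Section \ref{sec-final} discusses the limits of the results.

\subsection{Assumptions and Preliminaries}

We write $e_1,\dots,e_n$ for the canonical basis, $\PP_X$ for the orthogonal projection onto $X$, and $\preceq$ for the semidefinite order. The constants in $\OO(\cdot)$ are absolute. Arithmetic operations, including square roots, are counted over the real numbers.

We fix a closed convex set $X$ with $\dom(g)\subseteq X\subseteq\dom(f)$, possibly $X=\RR^n$, and assume the following.

\medskip
\noindent{\bf A1.} There are known numbers $L>0$ and $\nu\in[0,1]$ such that, at each $x\in X$, the oracle returns $f(x)$ and some $u\in\partial f(x)$ satisfying
$$
f(x')\le f(x)+\la u,x'-x\ra+L\|x'-x\|^{1+\nu}\qquad\mbox{for all }x'\in X.
$$
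\noindent{\bf A2.} We can evaluate $g$, $\PP_X$, and $\prox_{\alpha g}$ for every $\alpha>0$.

\medskip
Assumption {\bf A1} holds with $\nu=0$ if the returned subgradients have norm at most $L/2$. It holds with $\nu>0$ if $\nabla f$ is $\nu$-H\"older continuous with constant $L$. No bound on the subgradients of $g$ is required.

\begin{definition}
A set $C\subseteq\RR^n$ is symmetric if it is invariant under all permutations and sign changes of the coordinates.
\end{definition}

If $C$ is symmetric and convex, $y\in C$ and $|x_i|\le|y_i|$ for all $i$, then $x\in C$. We also need two elementary properties of \eqref{norm}.

\begin{fact}\label{fact}
Let $y\in\RR^n$ and $1\le k\le l$. Then:

\noindent{\bf(a)} $\|y\|_{[1]}=\|y\|$ and $\frac kl\|y\|_{[k]}\le\|y\|_{[l]}\le\|y\|_{[k]}$.

\noindent{\bf(b)} If $C$ is the $\ell_p$ ball of radius $R$, $1\le p\le2$, then $\rho_k(C)\le2Rk^{-1/p}$. If $k\le n$, then also $\rho_k(C)\ge Rk^{-1/p}$.
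\end{fact}
\begin{proof}
Item {\bf(a)} follows from the definition and $\|\cdot\|\le\|\cdot\|_1$. For {\bf(b)}, put $t:=Rk^{-1/p}$. Given $y\in C$, let $y'$ keep the entries with $|y_i|>t$ and let $y'':=y-y'$. Then $\|y'\|_1\le t^{1-p}R^p=kt$ and $\|y''\|^2\le t^{2-p}R^p=kt^2$. For the converse, \eqref{norm} gives $\|y\|_{[k]}\ge\frac1k\sum_{i\le k}y_i$, and we take $y=t(e_1+\dots+e_k)$.
\end{proof}

\section{The Volumetric Proximal Subgradient Splitting Method}\label{sec-method}

We first describe how the centers are chosen. Let $I$ be a finite list of {\em cuts} $(a_j,\beta_j)$, with $\|a_j\|=1$ and $\beta_j\in\RR$, indexed disjointly from $\{1,\dots,n\}$. Define
$$
a_i:=e_i,\quad r_i(z):=\sqrt{1+z_i^2}\quad(1\le i\le n),\qquad\quad r_j(z):=\beta_j-\la a_j,z\ra\quad(j\in I).
$$
A sum over $j$ with no stated range runs over $\{1,\dots,n\}\cup I$. On the open convex set $\Omega:=\{z:r_j(z)>0\ \forall j\in I\}$, put
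\begin{equation}\label{pot}
H(z):=\sum_j\frac{a_ja_j^T}{r_j(z)^2},\qquad
\Phi(z):=\sum_{i=1}^n\psi(z_i)+\frac12\log\det H(z),
\end{equation}
where $\psi(t):=4\big(|t|-\log(1+|t|)\big)$. Since $\psi'(t)=4t/(1+|t|)$ and $\psi''(t)=4/(1+|t|)^2$, we have
\begin{equation}\label{psi}
\frac2{1+t^2}\le\psi''(t)\le\frac4{1+t^2},\qquad \psi(s+t)\le4|s|+2t^2 .
\end{equation}
Fix $\tau:=10^{-5}$. Omitting the argument $z$, define
$$
\sigma_j:=\frac{\la a_j,H^{-1}a_j\ra}{r_j^2},\qquad
Q:=\sum_{i=1}^n\frac{e_ie_i^T}{r_i^2}+\sum_{j\in I}\sigma_j\frac{a_ja_j^T}{r_j^2},
$$
$$
\mu:=\min\big(\{\tau\}\cup\{\sigma_j:j\in I\}\big),\qquad d:=\|\nabla\Phi\|_{Q^{-1}},
$$
where $\|h\|_A:=\la h,Ah\ra^{1/2}$. Note that $0<\sigma_j\le1$, $\sum_j\sigma_j=n$ and $\mu H\preceq Q$.

The following procedure maintains a list $I$ and a {\em center} $c\in\Omega$. All quantities in it refer to the current pair $(I,c)$.

\begin{center}\fbox{\begin{minipage}{0.96\textwidth}
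{\bf Centering Procedure}

\smallskip
{\bf Initialization Step.} Set $I=\emptyset$ and $c=0$.

\smallskip
{\bf Insertion Step.} On receiving a unit vector $a$, add the cut $(a,\beta)$ with
$$\beta=\la a,c\ra+\sqrt{\la a,H^{-1}a\ra/(2\tau)},$$
and recenter.

\smallskip
{\bf Deletion Step.} While $\mu<\tau$, delete a cut with the smallest $\sigma_j$ and recenter. Then return $c$ and wait for the next vector.

\smallskip
To {\em recenter} means: while $d>\mu$, replace $c$ by
\begin{equation}\label{newton}
c-\frac{\min\{d,\sqrt\mu\}}{14\,d}\,Q^{-1}\nabla\Phi .
\end{equation}
\end{minipage}}\end{center}

The method runs in stages indexed by $M=1,2,4,\dots$. Its input is a sequence of positive numbers $\eta_M$ with $\eta_M\le2\eta_{2M}$. We set
\begin{equation}\label{param}
\theta_M:=\frac1M,\qquad \delta_M:=L\theta_M^{\nu}\eta_M^{1+\nu},\qquad \alpha_M:=\frac{\eta_M^2}{2\delta_M},
\end{equation}
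and drop the index $M$ within a stage.

\begin{center}\fbox{\begin{minipage}{0.96\textwidth}
{\bf Volumetric Proximal Subgradient Splitting Method (VPSS Method)}

\smallskip
{\bf Initialization Step.} Obtain $u$ from the oracle at $\bar z=\PP_X(0)$ and set $x^0=\prox_{\alpha_1g}(\bar z-\alpha_1u)$.

\smallskip
{\bf Stage $M$.} Restart the Centering Procedure and perform $43M$ iterative steps.

\smallskip
{\bf Iterative Step.} Given $x^k$ and the center $c$, set $z=\frac{\eta}{500}\,c$ and $\bar z=\PP_X(z)$.

\smallskip
(i) If $\|z-\bar z\|\ge\eta$, set $x^{k+1}=x^k$ and send $(z-\bar z)/\|z-\bar z\|$ to the procedure.

\smallskip
(ii) Otherwise, obtain $u$ from the oracle at $(1-\theta)x^k+\theta\bar z$ and compute
\begin{equation}\label{step}
z^+=\prox_{\alpha g}(\bar z-\alpha u),\qquad x^+=(1-\theta)x^k+\theta z^+ .
\end{equation}
If $F(x^+)\le F(x^k)-\theta\delta$, set $x^{k+1}=x^+$ (a {\em serious step}). If not, set $x^{k+1}=x^k$ and, unless $z^+=\bar z$, send $(\bar z-z^+)/\|\bar z-z^+\|$ to the procedure.
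\end{minipage}}\end{center}

The iterates belong to $\dom(g)$, the values $F(x^k)$ are nonincreasing, and the oracle is called only on $X$.

\begin{remark}
The following observation, not used in the proofs, explains why a volume argument can be free of the dimension. The regular simplex with vertices $Re_1,\dots,Re_{n+1}$ has inradius less than $R/n$. After moving its facets outward by $\eta$, its largest inscribed ellipsoid is a ball of radius less than $\eta+R/n$. A cut through the center of the largest inscribed ellipsoid reduces the largest inscribed volume by a constant factor \cite{TKE}. As long as a ball of radius $\eta$ survives, the number of cuts is therefore $\OO\big(n\log(1+R/(n\eta))\big)=\OO(R/\eta)$. The potential \eqref{pot} reproduces this effect, covers the Euclidean part of \eqref{norm} as well, and only involves matrices that are diagonal plus low rank.
\end{remark}

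We begin with the basic property of \eqref{step}: a step that is not serious separates $\bar z$, with a margin, from all points that are much better than $x^k$.

\begin{lemma}\label{lem-step}
Let $x^k,y\in\dom(g)$ and $\bar z\in X$, and let $z^+,x^+$ be given by \eqref{step}. Then
\begin{equation}\label{basic}
F(x^+)-F(y)\le(1-\theta)\big[F(x^k)-F(y)\big]
+\theta\delta\left[1+\frac{2\la\bar z-z^+,\bar z-y\ra-\|\bar z-z^+\|^2}{\eta^2}\right].
\end{equation}
In particular, if $F(x^+)>F(x^k)-\theta\delta$ and $F(x^k)-F(y)\ge6\delta$, then
\begin{equation}\label{margin}
\la\bar z-z^+,\bar z-y\ra>2\eta\,\|\bar z-z^+\| .
\end{equation}
\end{lemma}
\begin{proof}
Put $v:=(1-\theta)x^k+\theta\bar z$, $\ell:=f(v)+\la u,\cdot-v\ra\le f$ and $t:=\|\bar z-z^+\|/\eta$. Since $\|x^+-v\|=\theta\eta t$, Assumption {\bf A1} and the convexity of $\ell+g$ give
$$
F(x^+)\le(1-\theta)F(x^k)+\theta(\ell+g)(z^+)+\theta\delta\,t^{1+\nu}.
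$$
The optimality condition for $z^+$ is $(\bar z-z^+)/\alpha\in\partial(\ell+g)(z^+)$. Hence
$$
(\ell+g)(z^+)\le F(y)+\frac{\la\bar z-z^+,z^+-y\ra}{\alpha}
=F(y)+\frac{2\delta}{\eta^2}\la\bar z-z^+,\bar z-y\ra-2\delta t^2 .
$$
Combining these inequalities with $t^{1+\nu}\le1+t^2$ proves \eqref{basic}. Under the two additional hypotheses, the last bracket in \eqref{basic} exceeds $5$. Thus $2\la\bar z-z^+,\bar z-y\ra/\eta^2>4+t^2\ge4t$, which is \eqref{margin}.
\end{proof}

\subsection{Volumetric centers}

In this subsection we study the Centering Procedure on an arbitrary sequence of unit vectors. The first lemma shows that $\psi$ compensates for the nonconvexity introduced by the variable diagonal of $H$.

\begin{lemma}\label{lem-hess}
For every list $I$, we have $Q\preceq\nabla^2\Phi\preceq7Q$ on $\Omega$. In particular, $\Phi$ is convex.
\end{lemma}
\begin{proof}
Fix $z\in\Omega$ and $h\in\RR^n$. Primes denote derivatives at $z$ in the direction $h$. Put $\xi_j:=\la a_j,h\ra/r_j$ and $\varphi_j:=-\log r_j$. For $j\in I$ we have $\varphi_j'=\xi_j$ and $\varphi_j''=\xi_j^2$. For $i\le n$,
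$$
|\varphi_i'|=\frac{|z_ih_i|}{1+z_i^2}\le|\xi_i|,\qquad
|\varphi_i''|=\frac{|z_i^2-1|\,h_i^2}{(1+z_i^2)^2}\le\xi_i^2 .
$$
The matrix with entries $P_{jl}:=\la a_j,H^{-1}a_l\ra/(r_jr_l)$ is an orthogonal projection, so $\sum_lP_{jl}^2=\sigma_j$. Differentiating $H=\sum_j\exp(2\varphi_j)a_ja_j^T$, we obtain
\begin{align*}
\Big(\frac12\log\det H\Big)''&=\frac12{\rm tr}(H^{-1}H'')-\frac12{\rm tr}\big((H^{-1}H')^2\big)\\
&=\sum_j\sigma_j\varphi_j''+2\sum_j\sigma_j(\varphi_j')^2-2\sum_{j,l}P_{jl}^2\varphi_j'\varphi_l'.
\end{align*}
The double sum equals $\frac14{\rm tr}((H^{-1}H')^2)\ge0$. It is at most $\sum_j\sigma_j(\varphi_j')^2$, because $2\varphi_j'\varphi_l'\le(\varphi_j')^2+(\varphi_l')^2$. Therefore
$$
\sum_j\sigma_j\varphi_j''\le\Big(\frac12\log\det H\Big)''\le3\sum_j\sigma_j\xi_j^2 .
$$
By \eqref{psi}, $2\xi_i^2\le\psi''(z_i)h_i^2\le4\xi_i^2$. Using $\sigma_i\le1$, we conclude that
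$$
\sum_{i=1}^n\xi_i^2+\sum_{j\in I}\sigma_j\xi_j^2\le\Phi''\le7\sum_{i=1}^n\xi_i^2+3\sum_{j\in I}\sigma_j\xi_j^2 .
$$
The left side is $\|h\|_Q^2$, and the right side is at most $7\|h\|_Q^2$.
\end{proof}

\begin{lemma}\label{lem-center}
Fix $I$, and let $c\in\Omega$ satisfy $d(c)\le6\mu(c)$. Then $\inf_\Omega\Phi\ge\Phi(c)-d(c)^2$. Recentering from $c$ stays in $\Omega$, stops after $\OO(1)$ steps, and decreases $\Phi$ by at most $36\tau^2$.
\end{lemma}
\begin{proof}
Let $z\in\Omega$ be arbitrary and $\|h\|_{Q(z)}\le\sqrt{\mu(z)}/10$. Then $\|h\|_{H(z)}\le1/10$, so
$$
|r_j(z+h)-r_j(z)|\le|\la a_j,h\ra|\le r_j(z)/10\qquad\mbox{for all }j.
$$
Hence $z+h\in\Omega$, and $\sigma_j(z+h)/\sigma_j(z)$ lies between $0.81/1.21$ and $1.21/0.81$. Since $0.81/1.21^2>1/2$ and $1.21/0.81^2<2$, we get
\begin{equation}\label{stable}
\tfrac12Q(z)\preceq Q(z+h)\preceq2Q(z),\qquad\mu(z+h)\ge\tfrac12\mu(z).
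\end{equation}
For such $h$, Taylor's formula and Lemma \ref{lem-hess} yield
\begin{equation}\label{taylor}
\tfrac14\|h\|_{Q(z)}^2\le\Phi(z+h)-\Phi(z)-\la\nabla\Phi(z),h\ra\le7\|h\|_{Q(z)}^2 .
\end{equation}

Let $E:=\{c+h:\|h\|_{Q(c)}\le\sqrt{\mu(c)}/10\}$. As $\mu(c)\le10^{-5}$, we have $4d(c)\le24\mu(c)<\sqrt{\mu(c)}/10$. The first inequality in \eqref{taylor} then shows that $\Phi>\Phi(c)$ on the boundary of $E$. By convexity, the level set $\{\Phi\le\Phi(c)\}$ is contained in $E$. On $E$, the same inequality gives $\Phi\ge\Phi(c)-d(c)^2$. This proves the first assertion.

Now consider a step \eqref{newton} from a point $z$ with $d(z)>\mu(z)$, and put $s:=\min\{d(z),\sqrt{\mu(z)}\}\ge\mu(z)$. The step has $Q(z)$-norm $s/14$, so it stays in $\Omega$. By \eqref{taylor}, it decreases $\Phi$ by at least
$$
\frac{s\,d(z)}{14}-\frac{s^2}{28}\ge\frac{\mu(z)^2}{28}.
$$
All points of the recentering thus lie in $E$, and by \eqref{stable} each step gains at least $\mu(c)^2/112$. The total gain is at most $d(c)^2\le36\mu(c)^2\le36\tau^2$. So there are at most $36\cdot112$ steps.
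\end{proof}

Next we compare two lists that differ by one cut.

\begin{lemma}\label{lem-change}
Let $I_+$ consist of $I$ and one more cut $(a,\beta)$, and mark the quantities of $I_+$ with the sign $+$. At a point $z\in\Omega_+$, put $r:=\beta-\la a,z\ra$ and $\gamma:=\la a,H^{-1}a\ra/r^2$. Then:

\noindent{\bf(a)} $\Phi_+=\Phi+\frac12\log(1+\gamma)$.

\noindent{\bf(b)} The new cut has $\sigma^+=\gamma/(1+\gamma)$, and $\sigma_j/(1+\gamma)\le\sigma_j^+\le\sigma_j$ for the other indices.

\noindent{\bf(c)} $(1+\gamma)^{-1}Q\preceq Q_+\preceq(1+\gamma^2/\mu)\,Q$.

\noindent{\bf(d)} $\|\nabla\Phi_+-\nabla\Phi\|_{Q^{-1}}\le\gamma\big(1+\sqrt{\gamma/\mu}\,\big)$.
\end{lemma}
\begin{proof}
We have $H_+=H+aa^T/r^2$ and
\begin{equation}\label{rankone}
aa^T/r^2\preceq\gamma H\preceq(\gamma/\mu)\,Q .
\end{equation}
Items {\bf(a)} and {\bf(b)} follow from the rank-one formulas for the determinant and the inverse, and from $H\preceq H_+\preceq(1+\gamma)H$. Item {\bf(c)} follows from {\bf(b)} and \eqref{rankone}.

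For {\bf(d)}, use the notation of the proof of Lemma \ref{lem-hess}. Differentiating in the direction $h$ gives
$$
\frac12(\log\gamma)'=\frac{\la a,h\ra}{r}-\sum_j\pi_j\varphi_j',\qquad
\pi_j:=\frac{\la a_j,H^{-1}a\ra^2}{r_j^2\,\la a,H^{-1}a\ra}.
$$
Here $\sum_j\pi_j=1$, and $\pi_j\le\sigma_j$ by the Cauchy--Schwarz inequality. Consequently
$$
\Big|\sum_j\pi_j\varphi_j'\Big|\le\Big(\sum_j\pi_j\xi_j^2\Big)^{1/2}\le\|h\|_Q .
$$
Moreover, $|\la a,h\ra|/r\le\sqrt{\gamma/\mu}\,\|h\|_Q$ by \eqref{rankone}. Since $(\Phi_+-\Phi)'=\frac{\gamma}{1+\gamma}\cdot\frac12(\log\gamma)'$, the result follows.
\end{proof}

We can now prove the main result of this subsection.

\begin{theorem}\label{th-cuts}
Let the Centering Procedure receive unit vectors $a^1,\dots,a^k$, where $k\ge1$, and let $c^l$ be its center just before it receives $a^l$. Each $a^l$ may depend on $c^1,\dots,c^l$. Then:

\noindent{\bf(a)} The procedure is well defined and uses $\OO(nk^3)$ arithmetic operations.

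\noindent{\bf(b)} Every $y\in\RR^n$ with $\|y\|_{[k]}\le\tau/20$ satisfies $\displaystyle\min_{1\le l\le k}\la a^l,c^l-y\ra<500$.
\end{theorem}
\begin{proof}
Initially $\Phi(c)=0$, $d=0$ and $\mu=\tau$. We show by induction that every recentering starts under the hypothesis of Lemma \ref{lem-center}. It then ends with $d\le\mu$.

Before an insertion we have $d\le\mu=\tau$, and the choice of $\beta$ gives $\gamma=2\tau$. By Lemma \ref{lem-change}, $\mu_+\ge\tau/(1+2\tau)$ and
$$
d_+\le\sqrt{1+2\tau}\,\big[\tau+2\tau(1+\sqrt2)\big]\le6\mu_+ .
$$
So Lemma \ref{lem-center} applies. The insertion and its recentering increase the current value $\Phi(c)$ by at least $\frac12\log(1+2\tau)-36\tau^2\ge0.99\,\tau$.

For a deletion, call the old list $I_+$ and the new one $I$. We have $d_+\le\mu_+<\tau$, and the deleted cut satisfies $\gamma/(1+\gamma)=\mu_+$. Lemma \ref{lem-change}(b) gives $\mu\ge\mu_+$, hence $\gamma\le1.01\mu$. By items (c) and (d) of that lemma,
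$$
d\le\sqrt{1+\gamma^2/\mu}\;d_++\gamma\big(1+\sqrt{\gamma/\mu}\,\big)\le4\mu .
$$
Again Lemma \ref{lem-center} applies. The deletion and its recentering decrease $\Phi(c)$ by at most $\gamma/2+36\tau^2\le0.51\,\tau$.

\smallskip
\noindent{\bf(a)} There are $k$ insertions and at most $k$ deletions, hence $\OO(k)$ steps \eqref{newton}. The number $m$ of stored cuts is at most $k$. It is also at most $n/\tau+1$, since $\sum_j\sigma_j=n$ and all cuts have $\sigma_j\ge\tau$ before an insertion. Each of $H$ and $Q$ is a diagonal matrix plus $m$ terms of rank one. By the Woodbury formula, all the $\sigma_j$, the gradient $\nabla\Phi=\sum_i\psi'(c_i)e_i-\sum_j\sigma_j\nabla r_j/r_j$, and the vectors $Q^{-1}\nabla\Phi$ and $H^{-1}a$ can be computed in $\OO(n(m+1)^2+m^3)=\OO(nk^2)$ operations.

\smallskip
\noindent{\bf(b)} Let $(I,c)$ be the state after $a^k$ has been processed. The estimates above give $\Phi(c)\ge0.48\,\tau k$. Suppose that $\la a^l,c^l-y\ra\ge500$ for all $l$. Then $r_j(y)\ge500$ for every $j\in I$, so $y\in\Omega$. Since $d(c)\le\tau$, Lemma \ref{lem-center} yields
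\begin{equation}\label{low}
\Phi(y)\ge0.48\,\tau k-\tau^2\ge0.47\,\tau k .
\end{equation}
On the other hand, $H(y)\preceq{\rm Id}+500^{-2}\sum_{j\in I}a_ja_j^T$. Using $\log\det({\rm Id}+A)\le{\rm tr}\,A$ for $A\succeq0$, we get
$$
\frac12\log\det H(y)\le\frac{k}{2\cdot500^2}=0.2\,\tau k .
$$
By hypothesis, $y=y'+y''$ with $\|y'\|_1\le\tau k/20$ and $\|y''\|^2\le\tau^2k/400$. Then \eqref{psi} gives
$$
\sum_{i=1}^n\psi(y_i)\le4\|y'\|_1+2\|y''\|^2\le0.21\,\tau k .
$$
Thus $\Phi(y)\le0.41\,\tau k$, which contradicts \eqref{low}.
\end{proof}

\subsection{Complexity of the iterates}

We now combine Lemma \ref{lem-step} with Theorem \ref{th-cuts}.

\begin{lemma}\label{lem-stage}
Let $N$ be a power of $2$, and let $y\in\dom(g)$ satisfy $\|y\|_{[M]}\le10^{-9}\eta_M$ for $M=1,2,4,\dots,N$. Then $F(x^0)-F(y)\le2\delta_1$, and the last iterate $x$ of stage $N$ satisfies $F(x)-F(y)\le6\delta_N$.
\end{lemma}
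\begin{proof}
The initialization is \eqref{step} with $\theta=1$ and $\bar z=\PP_X(0)$. As $y\in X$, we have $\|\bar z-y\|\le\|y\|\le\eta_1$. The last bracket in \eqref{basic} is at most $1+\|\bar z-y\|^2/\eta_1^2\le2$, which proves the first claim.

For the second claim we use induction on the stages. By \eqref{param}, $\delta_{M/2}\le2^{1+2\nu}\delta_M\le8\delta_M$. So we may assume that stage $M$ starts with $F(x^k)-F(y)\le48\delta$. Suppose that it ends with $F(x^k)-F(y)>6\delta$. By monotonicity, this inequality holds throughout the stage. Each serious step gains at least $\delta/M$, so fewer than $42M$ steps are serious, and more than $M$ are not.

We claim that each step that is not serious sends a unit vector $a$ with
\begin{equation}\label{valid}
\la a,z-y\ra\ge\eta .
\end{equation}
In case (i), the projection inequality gives $\la a,z-y\ra=\|z-\bar z\|+\la a,\bar z-y\ra\ge\eta$. In case (ii), \eqref{margin} shows that $z^+\ne\bar z$ and $\la a,\bar z-y\ra>2\eta$. Since $\|z-\bar z\|<\eta$, we again obtain \eqref{valid}.

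Put $\hat y:=500y/\eta$. Then \eqref{valid} reads $\la a,c-\hat y\ra\ge500$, whereas $\|\hat y\|_{[M]}\le500\cdot10^{-9}=\tau/20$. The first $M$ vectors sent in the stage contradict Theorem \ref{th-cuts}(b).
\end{proof}

\begin{theorem}\label{th-upper}
Let $C$ be a bounded set containing a nonzero point, and let $(x^k)$ be generated by {\bf VPSS Method} with $\eta_M=10^9\rho_M(C)$. There is an absolute constant $K$ such that, for all $k\ge1$:

\noindent{\bf(a)} $\displaystyle F(x^k)-F(y)\le K\,\frac{L\,\rho_k(C)^{1+\nu}}{k^\nu}$ for every $y\in C\cap\dom(g)$.

\noindent{\bf(b)} Given the parameters \eqref{param}, computing $x^k$ takes at most $2k+2$ oracle calls, at most $k+1$ evaluations of each map in {\bf A2}, and $\OO(nk^3)$ further arithmetic operations.
\end{theorem}
\begin{proof}
{\bf(a)} Fact \ref{fact}(a) gives $\eta_M\le2\eta_{2M}$, so the input is admissible. Stage $N$ ends at iteration $43(2N-1)<86N$. If $k\ge86$, let $N$ be the largest power of $2$ with $86N\le k$. If $k<86$, let $N=1$. In both cases $N\le k<172N$, and Lemma \ref{lem-stage} together with monotonicity gives
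$$
F(x^k)-F(y)\le6\delta_N=\frac{6L\,(10^9\rho_N(C))^{1+\nu}}{N^\nu}.
$$
It remains to use $\rho_N(C)\le172\rho_k(C)$, from Fact \ref{fact}(a), and $\nu\le1$.

\noindent{\bf(b)} The initialization and each iteration use at most one subgradient and one additional value of $f$, and each map in {\bf A2} at most once. The operation count follows by summing Theorem \ref{th-cuts}(a) over the stages.
\end{proof}

Fact \ref{fact}(b) gives the following direct consequence.

\begin{corollary}\label{cor-lp}
Suppose that \eqref{prob} has a solution with $\|x_*\|_p\le R$, where $1\le p\le2$. Then {\bf VPSS Method} with $\eta_M=2\cdot10^9RM^{-1/p}$ satisfies
$$
F(x^k)-F(x_*)=\OO\left(\frac{LR^{1+\nu}}{k^{\,\nu+(1+\nu)/p}}\right).
$$
\end{corollary}
\begin{proof}
The hypothesis of Lemma \ref{lem-stage} holds for $y=x_*$ and every $N$. Choose $N$ as in the proof of Theorem \ref{th-upper}(a).
\end{proof}

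For problem \eqref{lasso} with a nonnegative $L$-Lipschitz function $f$, the error is thus $\OO(Lf(0)/(\lambda k))$. For $f(x)=\|Ax-b\|^2$ and $\|x_*\|_1\le R$, it is $\OO(\|A\|^2R^2/k^3)$, where $\|A\|$ is the spectral norm.

When a target accuracy is given, no information on the solution is needed.

\begin{corollary}\label{cor-adapt}
Let $\varepsilon>0$. For $N=1,2,4,\dots$, run {\bf VPSS Method} afresh up to the end of stage $N$, with
$$
\eta_M=\frac NM\left(\frac{\varepsilon N^\nu}{6L}\right)^{1/(1+\nu)}.
$$
Let $x_*$ be any solution, and let $N_*$ be the least positive integer with $6L(10^9\|x_*\|_{[N_*]})^{1+\nu}\le\varepsilon N_*^\nu$. Then a point $x$ with $F(x)\le F(x_*)+\varepsilon$ is generated within $\OO(N_*)$ iterations.
\end{corollary}
\begin{proof}
Let $N$ be the first power of $2$ with $N\ge N_*$. By Fact \ref{fact}(a), $\|x_*\|_{[M]}\le\frac NM\|x_*\|_{[N]}\le10^{-9}\eta_M$ for $M\le N$. Lemma \ref{lem-stage} applies with $6\delta_N=\varepsilon$. The runs up to this one take fewer than $172N<344N_*$ iterations.
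\end{proof}

\begin{remark}
Assumptions {\bf A1} and {\bf A2} do not refer to coordinates, so the centers may be computed in any orthonormal basis. This is useful for total variation problems. For a square image of dyadic side and zero mean, the $i$-th largest Haar coefficient in absolute value is $\OO({\rm TV}(x)/i)$, where ${\rm TV}$ is the discrete total variation; see \cite{CDPX,NW}. Taking $y'$ in \eqref{norm} to be the $k$ largest coefficients gives $\|x\|_{[k]}=\OO({\rm TV}(x)\log(2k)/k)$ in that basis. Hence, if $f$ is $L$-Lipschitz and a solution of zero mean has total variation at most $V$, the error is $\OO(LV\log(2k)/k)$, independently of the number of pixels.
\end{remark}

\subsection{Optimality on symmetric sets}

In this subsection $C\ne\{0\}$ is a nonempty, compact, convex and symmetric set. We consider problem \eqref{constr} for convex functions $f$ satisfying {\bf A1} with $X=\RR^n$. A method may call the oracle at $N$ adaptively chosen points of $\RR^n$, and must then return a point of $C$. Let $\mathcal E_N(C)$ be the infimum, over all deterministic methods, of the worst-case error.

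We first find a large cube inside $C$.

\begin{lemma}\label{lem-cube}
For $1\le m\le n$, there are orthonormal vectors $w_1,\dots,w_m$ and a number $\Delta\ge\rho_m(C)/2$ such that $\Delta\sum_{i=1}^ms_iw_i\in C$ for all $s\in\{-1,1\}^m$.
\end{lemma}
\begin{proof}
Take $y\in C$ with $\|y\|_{[m]}=\rho_m(C)$ and $y_1\ge\dots\ge y_n\ge0$. By \eqref{norm}, $\rho_m(C)\le A+B$, where
$$
A:=\frac1m\sum_{i\le m}y_i,\qquad B:=\Big(\frac1m\sum_{i>m}y_i^2\Big)^{1/2}.
$$
Put $\Delta:=\max\{A,B\}$.

Suppose that $\Delta=A$. Set the last $n-m$ entries of $y$ to zero, and average over the permutations of the first $m$. This shows that $A(e_1+\dots+e_m)\in C$, so we take $w_i=e_i$.

Suppose that $\Delta=B$. For $1\le j\le m$, let $y^{(j)}$ keep the entries of $y$ whose index is congruent to $j$ modulo $m$. Extend $y$ by zeros. For each $l\ge0$, the number $y_{j+lm}^2$ is at least the average of $y_i^2$ over $(l+1)m<i\le(l+2)m$. Summing over $l$ gives $\|y^{(j)}\|\ge B$. The vectors $w_j:=y^{(j)}/\|y^{(j)}\|$ have disjoint supports, and each entry of $B\sum_js_jw_j$ is at most the corresponding entry of $y$ in absolute value. So this point belongs to $C$.
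\end{proof}

\begin{theorem}\label{th-lower}
{\bf(a)} There is an absolute constant $K'$ such that, for all $1\le N<n$ and $\nu\in[0,1]$,
$$
\frac1{256}\,\frac{L\,\rho_N(C)^{1+\nu}}{N^\nu}\le\mathcal E_N(C)\le K'\,\frac{L\,\rho_N(C)^{1+\nu}}{N^\nu}.
$$
{\bf(b)} If $\nu=0$, $N\ge1$ and $4(N+1)\le n$, every randomized method with $N$ calls has worst-case expected error at least $L\rho_N(C)/64$.
\end{theorem}
\begin{proof}
{\bf(a)} For $N\ge4$, the upper bound follows from Theorem \ref{th-upper} with $k=\lfloor N/2\rfloor-1$ and Fact \ref{fact}(a). For $N\le3$, return $x^0$, which needs one call, and use Lemma \ref{lem-stage}.

For the lower bound we use a resisting oracle with local smoothing, as in \cite{GN}. Apply Lemma \ref{lem-cube} with $m=N+1$, so that $\Delta\ge\rho_N(C)/4$, and put $\zeta:=\Delta/(2m)$. For a convex $1$-Lipschitz function $h$, consider the Moreau envelope
$$
\tilde h(x):=\min_{x'}\Big\{h(x')+\frac2\zeta\|x'-x\|^2\Big\}.
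$$
The minimum is attained within distance $\zeta/4$ of $x$, and $h-\zeta/8\le\tilde h\le h$. The function $\tilde h$ is convex, and its gradient is $(4/\zeta)$-Lipschitz with norm at most $1$. So its linearization error at distance $t$ is at most $\min\{2t,2t^2/\zeta\}\le2t^{1+\nu}/\zeta^\nu$. Hence $\frac L2\zeta^\nu\tilde h$ satisfies {\bf A1}.

Let $q^1,\dots,q^N$ be the queries of a deterministic method, and let $q^m$ be its output. When $q^k$ is produced, choose an unused index $i$ maximizing $|\la w_i,q^k\ra|$, and let $v_k=\pm w_i$ with $\la v_k,q^k\ra\ge0$. Put
$$
h_k(x):=\max_{1\le l\le k}\{\la v_l,x\ra-l\zeta\},
$$
and answer the query according to $\frac L2\zeta^\nu\tilde h_k$. For $l>k$ and $\|x-q^k\|\le\zeta/2$, we have
$$
\la v_l,x\ra-l\zeta\le\la v_k,q^k\ra+\zeta/2-(k+1)\zeta\le\la v_k,x\ra-k\zeta .
$$
Thus $h_m=h_k$ on that ball, and $\tilde h_m=\tilde h_k$ within distance $\zeta/4$ of $q^k$. All answers are therefore those of $f:=\frac L2\zeta^\nu\tilde h_m$.

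Now $h_m(q^m)\ge-m\zeta=-\Delta/2$, while $y:=-\Delta\sum_lv_l\in C$ has $h_m(y)=-\Delta-\zeta$. Since $\zeta\ge\Delta/(4N)$, it follows that
$$
f(q^m)-f(y)\ge\frac L2\,\zeta^\nu\,\frac\Delta2\ge\frac{L\,\rho_N(C)^{1+\nu}}{256\,N^\nu}.
$$

\noindent{\bf(b)} We count revealed signs, in the manner of \cite{NY,BGP}. Apply Lemma \ref{lem-cube} with $m=4(N+1)\le8N$, so that $\Delta\ge\rho_N(C)/16$. Draw $s$ uniformly from $\{-1,1\}^m$, and put
$$
f_s(x):=\frac L2\max_{i\le m}|\la w_i,x\ra-\Delta s_i| .
$$
This function satisfies {\bf A1} with $\nu=0$, and its minimum on $C$ is $0$.

At a point $x$, read the signs in order of decreasing $|\la w_i,x\ra|$, breaking ties by index. Stop at the first $i$ with $s_i\la w_i,x\ra\le0$, if there is one. The term of that index equals $|\la w_i,x\ra|+\Delta$, which is at least every later term. So the maximum is attained at an index that has been read. The oracle can therefore return the value and a subgradient using only the signs read.

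Treat the output as one more query. Given the random choices of the method and the signs already read, each new sign stops the reading with probability at least $1/2$. Hence the expected number of distinct signs read is at most $2(N+1)=m/2$. With probability at least $1/2$, some sign is never read. In that event the last reading was stopped, so $f_s\ge L\Delta/2$ at the output. The expected error, averaged over $s$, is at least $L\Delta/4\ge L\rho_N(C)/64$.
\end{proof}

Together with Fact \ref{fact}(b), this settles the case of $\ell_p$ balls.

\begin{corollary}
Let $C$ be the $\ell_p$ ball of radius $R$, with $1\le p\le2$, and let $1\le N<n$. Then $\mathcal E_N(C)$ lies between two absolute positive multiples of $LR^{1+\nu}N^{-\nu-(1+\nu)/p}$. On the $\ell_1$ ball, the minimax error is $\Theta(LR/N)$ for Lipschitz functions and $\Theta(LR^2/N^3)$ for functions with Lipschitz gradient.
\end{corollary}

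\section{Final Remarks}\label{sec-final}

We have shown that the proximal subgradient step, started from a suitable volumetric center, attains the minimax error on every symmetric compact convex set when the number of oracle calls is below the dimension. There is no logarithmic loss in the dimension or in the accuracy. The method is deterministic, accepts an arbitrary function $g$, and needs a number of arithmetic operations that is linear in $n$.

The result concerns orders of magnitude. The constants were chosen to keep the proofs short and are far too large for computation, so we make no claim of practical speed. The method also stores $\OO(k)$ vectors, whereas \eqref{pss} stores $\OO(1)$. Smaller constants, and an update of the numbers $\sigma_j$ that avoids recomputing them, would be needed for an implementation.

Some questions are not covered here. Our lower bound for randomized methods is restricted to $\nu=0$. We have not treated the monotone operators and higher-order oracles of \cite{Log}, nor functions that are Lipschitz in an $\ell_q$ norm with $q<2$, as in \cite{BGMM}. In the last case the cuts are no longer normalized in the Euclidean norm, which the trace estimate in the proof of Theorem \ref{th-cuts} requires.

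\end{document}
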